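# A Short Proof of the Sample Complexity of Rank Aggregation with Item Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the guarantee of Chiang, Hsieh and Dhillon for rank aggregation with item features. It bounds the Kendall's Tau error after $m$ random comparisons by $O((\sqrt d+\|\mathbf r\|)/\sqrt m)+O(\sqrt{\log(1/\delta)/m})$, where $\mathbf r$ is the part of the score vector that the $d$ features do not explain. The original proof rests on concentration, symmetrization, contraction and a calibration theorem. We replace these tools with one elementary induction over the comparisons, which also improves the confidence term to $O(\log(1/\delta)/m)$. The same induction handles comparisons that reveal only a sign. Finally, we show that when score differences are observed, the hidden constant has to depend on the spacing of the scores, and we determine the order of this dependence.

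## 1 Introduction

Ordering $n$ items from a few pairwise comparisons is a basic learning task. Without side information, even an approximate ranking takes a number of comparisons linear in $n$ [18]. Chiang, Hsieh and Dhillon [7] showed that item features can remove this barrier. Their RABF model fits each score by a linear function of the features plus an item-specific correction. Their main result [7, Theorem 1] bounds the ranking error in terms of the size of the correction.

Although the model is simple, its analysis imports a good deal of theory. The surrogate risk is bounded by a Rademacher theorem [3], whose proof uses McDiarmid's inequality, a ghost sample and the contraction lemma. The result is then converted to a ranking error by the calibration theorem of [2].

In this paper, we bound the failure probability directly. We start from a quantity that detects whether a poor ranking fits the data, and exchange its loss terms for random linear terms one at a time. Each exchange multiplies an expectation by at least $1+\epsilon/2$, and the last expectation is bounded by Cauchy–Schwarz. Hence the first one is exponentially small. Our contributions are the following:

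- We prove the main theorem of [7], for every minimizer and with a better confidence term. The proof uses no external result beyond the Markov and Cauchy–Schwarz inequalities.
- We derive the companion guarantee for sign comparisons [7, Theorem 2] from the same lemma.
- We make the constants explicit. As in the original proof, the constant in the main theorem depends on the scores, and we show that the statement would be false otherwise. We also give a constant that stays bounded for evenly spread scores.

## 2 Problem Setup and Related Work

**Comparisons and Features.** Let $\mathbf s\in\mathbb R^n$ be a nonconstant score vector with $\|\mathbf s\|_\infty\le\mathcal T$. For an ordered pair $p=(i,j)$, write $Y_p=s_j-s_i$. Pairs $p_1,\dots,p_m$ are drawn independently and uniformly from $\{1,\dots,n\}^2$. Each reveals a comparison $P_p$, which is $Y_p$ in one setting and $\operatorname{sgn}(Y_p)$ in the other. The features $\mathbf x_i\in\mathbb R^d$ are the rows of a matrix $X\neq0$. Let $\mathcal X=\max_i\|\mathbf x_i\|$. As in [7], we assume that $X$ is $\gamma$-close for some $\gamma>0$, meaning $\min_i\|\mathbf x_i\|\ge\gamma\mathcal X$.

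**Evaluation Metric.** An estimate $\pi\in\mathbb R^n$ is judged by its Kendall's Tau distance
$$D_{k\tau}(\pi,\mathbf s)=\frac1N\sum_{s_i<s_j}\mathbf 1(\pi_i>\pi_j),\qquad N=\#\{(i,j):s_i<s_j\}.$$
Our upper bounds remain valid if ties in $\pi$ count as errors. The analysis in [7] treats $D_{k\tau}$ as a probability over a uniform pair. We keep track of the normalizing factor $\nu=n^2/(2N)$, which lies in $[1,2]$ when the scores are distinct.

**Related Work.** Other guarantees for ranking with features [11, 15, 17] concern different models and estimators, and we know of no other proof of the theorem of [7]. For linear prediction, Raginsky and Recht [16] and Hanneke and Kontorovich [10] give direct arguments with faster rates. These apply to the minimum-norm solution, whereas here every minimizer must be controlled.

Our argument draws on several known ideas. Its outline is that of the Occam bound for finite classes [4]. Potentials that mix observed losses with random signs appear in the minimax forecasters of Cesa-Bianchi et al. [5] and Cesa-Bianchi and Shamir [6]. Testing two parameters against the two values of a sign is the basic step of the contraction lemma [13, 14]. Confidence terms of order $\log(1/\delta)/m$ are known from Talagrand's concentration inequality [1, 12]. What we add is the observation that a leave-one-out choice of one of the two parameters makes the sign step yield a tail bound by itself.

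## 3 The RABF Model

Fix $\mu\in(0,1]$. Let $U_\mu\Sigma_\mu V_\mu^T$ be the part of the SVD of $X$ with singular values at least $\mu\|X\|_2$, and put
$$\mathbf s_\mu=U_\mu U_\mu^T\mathbf s,\qquad \mathbf r=\mathbf s-\mathbf s_\mu,\qquad \mathcal W=\frac{\sqrt d\,\|\mathbf s_\mu\|}{\mu\gamma\mathcal X\sqrt n},\qquad \mathcal R=\|\mathbf r\|.$$
A parameter $\theta=[\mathbf w;\mathbf b]\in\mathbb R^{d+n}$ gives the scores $\pi=X\mathbf w+\mathbf b$. With $\bar{\mathbf x}_p=[\mathbf x_j-\mathbf x_i;\mathbf e_j-\mathbf e_i]$, we have $\theta^T\bar{\mathbf x}_p=\pi_j-\pi_i$. The estimator analyzed in [7] solves
$$\min_{\theta\in\Theta}\ \hat R_\ell(\theta):=\frac1m\sum_{t=1}^m\ell(\theta^T\bar{\mathbf x}_{p_t},P_{p_t}),\qquad \Theta=\{[\mathbf w;\mathbf b]:\|\mathbf w\|\le\mathcal W,\ \|\mathbf b\|\le\mathcal R\}.\tag{1}$$
We write $\theta^*$ for an arbitrary minimizer and $\pi^*$ for its scores.

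**The surrogate loss.** The loss $\ell$ is nonnegative and convex in its first argument. Let $L_\ell$ be a Lipschitz constant and $\mathcal B$ an upper bound for each $\ell(\cdot,P_p)$ on the feasible predictions. Put $\ell_p^*=\inf_z\ell(z,P_p)$. Since $\bar{\mathbf x}_p$ determines $P_p$, the best risk of any predictor is $R_\ell^*=\mathbb E_p\,\ell_p^*$. Being a *surrogate* for the ranking error means that a wrong sign has a cost:
$$c:=\inf\{\ell(z,P_p)-\ell_p^*\ :\ Y_p\ne0,\ zY_p\le0\}>0.$$
This is implied by the calibration inequality used in [7], as we check in Section 4.3.

## 4 Sample Complexity Analysis

We state two lemmas in Sections 4.1 and 4.2, and the guarantees in Section 4.3. Complete proofs are given in Appendix A.

### 4.1 Preliminaries

The size of the model enters through a single number. Since $\|\mathbf s_\mu\|\le\mathcal T\sqrt n$,
$$K:=2\mathcal X\mathcal W+\sqrt2\,\mathcal R\ \le\ \frac{2\mathcal T}{\mu\gamma}\sqrt d+\sqrt2\,\|\mathbf r\|.\tag{2}$$
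The radii were chosen in [7] to make the true scores feasible. We repeat their short calculation in the appendix.

**Lemma 1** (Feasibility of the True Scores). *Some $\hat\theta\in\Theta$ satisfies $\hat\theta^T\bar{\mathbf x}_p=Y_p$ for all $p$.*

### 4.2 Ruling Out Poor Rankings

Call functions $\phi_p:\Theta\to[0,1]$, one for each pair, a *$\Lambda$-penalty* if
$$|\phi_p(u)-\phi_p(v)|\le\Lambda\,|(u-v)^T\bar{\mathbf x}_p|\qquad\text{for all }u,v\in\Theta.$$
Write $\bar\phi(\theta)=\mathbb E_p\,\phi_p(\theta)$ for the mean penalty and $S(\theta)=\sum_{t}\phi_{p_t}(\theta)$ for the observed total.

**Lemma 2** (Poor Parameters Do Not Fit). *For any $\Lambda$-penalty, $\epsilon>0$ and $k\ge0$,*
$$\Pr\big(\exists\,\theta\in\Theta:\ \bar\phi(\theta)\ge\epsilon,\ S(\theta)\le k\big)\le\exp\big(k+2\Lambda K\sqrt m-m\epsilon/3\big).$$

In other words, $\Theta$ behaves like a finite class with $e^{2\Lambda K\sqrt m}$ members. We apply the lemma to the truncated loss
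$$\phi_p(\theta)=\min\Big\{1,\ \frac{\ell(\theta^T\bar{\mathbf x}_p,P_p)-\ell_p^*}{c}\Big\},\qquad \Lambda=\frac{L_\ell}{c}.\tag{3}$$
If $\pi$ inverts items $i$ and $j$, this penalty equals $1$ on both $(i,j)$ and $(j,i)$. Therefore
$$D_{k\tau}(\pi,\mathbf s)\le\nu\,\bar\phi(\theta).\tag{4}$$

### 4.3 Guarantees for the Recovered Ranking

The first guarantee is the main theorem of [7], with explicit constants.

**Theorem 1** (Guarantee for Score Differences). *Let $P_p=Y_p$, let $\ell(y,y)=0$ for all $y$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer of (1) satisfies*
$$D_{k\tau}(\pi^*,\mathbf s)\le\nu\left(\frac{6L_\ell}{c}\,\frac{K}{\sqrt m}+\frac{3\log(1/\delta)}{m}\right).$$
*In particular,*
$$D_{k\tau}(\pi^*,\mathbf s)\le O\left(\frac{\sqrt d+\|\mathbf r\|}{\sqrt m}\right)+O\left(\sqrt{\frac{\log(1/\delta)}m}\right).\tag{5}$$

When only signs are revealed, the training loss need not vanish, and it enters the bound.

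**Theorem 2** (Guarantee for Signs). *Let $P_p=\operatorname{sgn}(Y_p)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every minimizer of (1) satisfies*
$$D_{k\tau}(\pi^*,\mathbf s)\le\frac{6\nu}{c}\big(\hat R_\ell(\theta^*)-R_\ell^*\big)+O\left(\frac{\sqrt d+\|\mathbf r\|}{\sqrt m}\right)+O\left(\sqrt{\frac{\log(1/\delta)}m}\right),$$
*where the constants depend only on $\nu$, $L_\ell/c$, $\mathcal B/c$ and $\mathcal T/(\mu\gamma)$.*

In Theorem 2, $c$ depends on the loss alone. It is $1$ for the hinge and squared losses and $\log2$ for the logistic loss. Solving the first bound of Theorem 1 for $m$ gives the sample complexity.

**Corollary 1** (Sample Complexity). *In the setting of Theorem 1, $O\big((d+\|\mathbf r\|^2)/\epsilon^2+\log(1/\delta)/\epsilon\big)$ comparisons give $D_{k\tau}(\pi^*,\mathbf s)<\epsilon$ with probability at least $1-\delta$. The constant depends only on $\nu$, $L_\ell/c$ and $\mathcal T/(\mu\gamma)$.*

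**Comparisons with the Original Proof.** The proof in [7] uses the inequality $R(f)\le L_\Psi\,(R_\ell(f)-R_\ell^*)$. Here $f$ is an arbitrary predictor, $R$ and $R_\ell$ are its 0-1 and surrogate risks, and $L_\Psi$ is a Lipschitz constant of the calibration function. The bound obtained there and abbreviated as (5) is
$$2L_\Psi L_\ell\,\frac K{\sqrt m}+L_\Psi\mathcal B\sqrt{\frac{\log(1/\delta)}{2m}}.$$
Apply their inequality to a predictor that has the wrong sign on one pair and losses arbitrarily close to $\ell_p^*$ on all others. This gives $1/c\le L_\Psi$. So Theorem 1 asks no more of the loss, and with the same normalization its leading constant is at most three times the original one. Its confidence term involves neither $L_\Psi$ nor $\mathcal B$. Table 1 lists what each proof needs.

| Step | Proof in [7], with citations unfolded | This paper |
|---|---|---|
| High probability | McDiarmid's inequality | Markov's inequality |
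| Sample to population | Ghost sample, symmetrization, contraction lemma | One induction |
| Loss to ranking error | Calibration theorem [2] | Pointwise bound (4) |
| Size of the model | SVD, Cauchy–Schwarz | Same |

Table 1: Ingredients of the two proofs of Theorem 1.

## 5 Extensions

We now examine how the constant in Theorem 1 depends on the scores.

### 5.1 Dependence on the Scores Is Necessary

When $P_p=Y_p$, both $1/c$ and $L_\Psi$ grow as scores move closer together. The $O(\cdot)$ notation in (5) hides this dependence, but no proof can remove it.

**Proposition 1** (No Constant Uniform in the Scores). *For every $m$ there is an instance with squared loss, distinct scores and $d=\gamma=\mu=\mathcal X=\mathcal T=\|\mathbf r\|=1$ in which, for every sample of score differences, some minimizer of (1) has $D_{k\tau}(\pi^*,\mathbf s)\ge1/6$.*

The factor $\nu$ cannot be dropped either when almost all scores are tied. Let $X$ be the all-one column and $\mathbf s=\mathbf e_1$. With probability at least $1-2m/n$, item 1 is never compared. Then $[0;-\mathcal R\mathbf e_1]$ is a minimizer with $D_{k\tau}=1$.

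### 5.2 Guarantees for Evenly Spread Scores

If $\Delta$ is the smallest nonzero score gap, then $c\le\ell(0,\Delta)\le L_\ell\Delta$. For $s_i=i/n$, both $L_\ell/c$ and the original constant $L_\Psi L_\ell$ are therefore at least $n$. Another choice of penalty in Lemma 2 avoids this loss. Define the *score density*
$$\kappa=\max_i\ \sup_{\tau>0}\ \frac{\#\{j:0<|s_j-s_i|\le\tau\}}{n\tau}.$$
We always have $\kappa\le1/\Delta\le L_\ell/c$, and $\kappa\le2$ for $s_i=i/n$.

**Theorem 3** (Guarantee in Terms of Score Density). *In the setting of Theorem 1, suppose also that $\ell(z,y)>0$ for $z\ne y$. With probability at least $1-\delta$, every minimizer of (1) satisfies*
$$D_{k\tau}(\pi^*,\mathbf s)\le\nu\left(\frac{24\,\kappa K}{\sqrt m}+\frac{6\log(1/\delta)}m\right).$$

Thus for distinct scores of bounded density, the constants in (5) do not grow with $n$. The instance of Proposition 1 has $K=\sqrt2$ and $\kappa=O(\sqrt m)$, so the factor $\kappa$ cannot be replaced by one of smaller order.

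## 6 Conclusions

The main guarantee for RABF follows from one induction over the observed comparisons. The argument covers every minimizer, sharpens the confidence term and extends to sign comparisons. It also shows how the spacing of the scores enters the bound. We have not revisited the noisy and online variants studied in [7].

## Appendix A: Proofs

The first three proofs make up the whole proof of the main theorem.

### Proof of Lemma 1

Let $\hat{\mathbf w}=V_\mu\Sigma_\mu^{-1}U_\mu^T\mathbf s$. Then $X\hat{\mathbf w}=\mathbf s_\mu$ and $\|\hat{\mathbf w}\|\le\|\mathbf s_\mu\|/(\mu\|X\|_2)$. This is at most $\mathcal W$, because $d\|X\|_2^2\ge\|X\|_F^2\ge n\gamma^2\mathcal X^2$. Take $\hat\theta=[\hat{\mathbf w};\mathbf r]$. □

### Proof of Lemma 2

Let $\Theta_\epsilon=\{\theta\in\Theta:\bar\phi(\theta)\ge\epsilon\}$, a fixed compact set. We may assume that it is nonempty, so $\epsilon\le1$. With independent uniform signs $\sigma_1,\dots,\sigma_m$, define the following functions of the sample:
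$$M_t=\mathbb E_\sigma\max_{\theta\in\Theta_\epsilon}\Big[2\Lambda\sum_{a\le t}\sigma_a\,\theta^T\bar{\mathbf x}_{p_a}-\sum_{a>t}\phi_{p_a}(\theta)\Big],\qquad t=0,\dots,m.$$
The event in the lemma is $\{M_0\ge-k\}$. At the other end, Cauchy–Schwarz gives $\mathbb E_\sigma\|\sum_a\sigma_a\mathbf y_a\|\le(\sum_a\|\mathbf y_a\|^2)^{1/2}$ for any vectors $\mathbf y_a$. The two blocks of $\bar{\mathbf x}_p$ have norms at most $2\mathcal X$ and $\sqrt2$, so $M_m\le2\Lambda K\sqrt m$ for every sample. It suffices to show that
$$\mathbb E\,e^{M_t}\ge(1+\epsilon/2)\,\mathbb E\,e^{M_{t-1}},\qquad t=1,\dots,m.\tag{6}$$
Indeed, $1+\epsilon/2\ge e^{\epsilon/3}$ on $[0,1]$, so Markov's inequality then gives
$$\Pr(M_0\ge-k)\le e^k\,\mathbb E\,e^{M_0}\le e^{k-m\epsilon/3}\,e^{2\Lambda K\sqrt m}.$$

To prove (6), let $A(\theta)$ be the bracket with its $t$-th term deleted. Let $u$ maximize $A$ over $\Theta_\epsilon$, with ties broken lexicographically. *Neither $A$ nor $u$ depends on $p_t$ or $\sigma_t$.* Given any $v\in\Theta_\epsilon$, use $u$ for one value of $\sigma_t$ and $v$ for the other, in the better of the two ways. This yields
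$$\begin{aligned}\mathbb E_{\sigma_t}\max_{\theta\in\Theta_\epsilon}\big[A(\theta)+2\Lambda\sigma_t\theta^T\bar{\mathbf x}_{p_t}\big]&\ge\frac{A(u)+A(v)}2+\Lambda\,|(u-v)^T\bar{\mathbf x}_{p_t}|\\&\ge A(v)-\phi_{p_t}(v)+\phi_{p_t}(u).\end{aligned}$$
Put $g=\mathbb E_\sigma\phi_{p_t}(u)\in[0,1]$ and $Q=\mathbb E_\sigma A(u)$. Maximizing over $v$ and averaging over the other signs gives $M_t\ge M_{t-1}+g$. Taking $v=u$ instead gives $M_t\ge Q$. Hence
$$e^{M_t}-e^{M_{t-1}}\ge(1-e^{-g})\,e^{M_t}\ge\frac g2\,e^{Q}.$$
Now average over $p_t$. The quantity $Q$ does not depend on $p_t$, and $\mathbb E_{p_t}g=\mathbb E_\sigma\bar\phi(u)\ge\epsilon$. Therefore $\mathbb E\,e^{M_t}-\mathbb E\,e^{M_{t-1}}\ge\frac\epsilon2\,\mathbb E\,e^Q$. Finally, $Q\ge M_{t-1}$ because $\phi_{p_t}\ge0$, and (6) follows. □

### Proof of Theorem 1

Use the penalty (3). By Lemma 1 the minimum in (1) is zero, so every minimizer has $S(\theta^*)=0$. Apply Lemma 2 with
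$$k=0,\qquad\epsilon=\frac{6\Lambda K}{\sqrt m}+\frac{3\log(1/\delta)}m.$$
With probability at least $1-\delta$, every minimizer has $\bar\phi(\theta^*)<\epsilon$, and (4) gives the first bound. The form (5) follows from (2), since $D_{k\tau}\le1$ and $\min\{1,x\}\le\sqrt x$. □

### Proof of Theorem 2

Use the penalty (3), and apply Lemma 2 for $k=1,2,\dots$ with
$$\epsilon_k=\frac{6\Lambda K}{\sqrt m}+\frac{6k+3\log(2/\delta)}m.$$
The failure probabilities sum to at most $\frac\delta2\sum_{k\ge1}e^{-k}<\frac\delta2$. Outside these events, the choice $k=\lfloor S(\theta)\rfloor+1$ shows that every $\theta\in\Theta$ satisfies
$$\bar\phi(\theta)\le\frac{6S(\theta)}m+\frac{6\Lambda K}{\sqrt m}+\frac{6+3\log(2/\delta)}m.\tag{7}$$
Since $\bar\phi\le1$, the last term may be replaced by its square root.

Hoeffding's inequality [9] states that the mean of $m$ i.i.d. variables in $[0,\mathcal B]$ falls more than $x$ below its expectation with probability at most $e^{-2mx^2/\mathcal B^2}$. Applied to the variables $\ell^*_{p_t}$, it shows that with probability at least $1-\delta/2$, for all $\theta$,
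$$\frac{c\,S(\theta)}m\le\hat R_\ell(\theta)-\frac1m\sum_t\ell^*_{p_t}\le\hat R_\ell(\theta)-R_\ell^*+\mathcal B\sqrt{\frac{\log(2/\delta)}{2m}}.$$
Substitute this into (7) and use (2) and (4). The leftover terms of order $1/\sqrt m$ are absorbed into $\sqrt{d/m}$. □

### Proof of Proposition 1

Let $n=4m$, let $X$ be the all-one column, and let $\mathbf s$ be an arithmetic progression with sum $0$ and norm $1$. Then $\mathbf s_\mu=0$, $\mathcal W=0$ and $\mathcal R=1$. Predictions and comparisons lie in $[-\sqrt2,\sqrt2]$, so $L_\ell$ and $\mathcal B$ can be taken to be absolute constants.

At least $2m$ items occur in no comparison. Obtain $\pi^*$ from $\mathbf s$ by reassigning the scores of these items in reverse order. Then $[0;\pi^*]$ is feasible and has zero loss, while
$$D_{k\tau}(\pi^*,\mathbf s)\ge\binom{2m}2\Big/\binom{4m}2\ge\frac16.$$
The gap of the progression is $\Delta=\sqrt{12/(n^3-n)}$, so $\kappa\le2/(n\Delta)\le\sqrt{n/3}$, as used in Section 5.2. □

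### Proof of Theorem 3

Use the $2\kappa$-penalty $\phi_p(\theta)=\min\{1,\,2\kappa|\theta^T\bar{\mathbf x}_p-Y_p|\}$. We bound inversions by displacements, in the spirit of Diaconis and Graham [8].

Put $\mathbf h=\pi-\mathbf s$ and fix an item $a$. If $\pi$ inverts or ties two items $i,j$ with different scores, then
$$0<|s_i-s_j|\le|h_i-h_j|\le2\max\{|h_i-h_a|,\,|h_j-h_a|\}.$$
Charge the pair to an item that attains the maximum. By the definition of $\kappa$, item $i$ is charged at most $n\min\{1,2\kappa|h_i-h_a|\}=n\,\phi_{(a,i)}(\theta)$ times. Summing over $i$ and averaging over $a$ gives $N D_{k\tau}(\pi,\mathbf s)\le n^2\bar\phi(\theta)$, that is, $D_{k\tau}(\pi,\mathbf s)\le2\nu\bar\phi(\theta)$.

By Lemma 1 and the assumption on $\ell$, every minimizer reproduces the observed differences exactly, so $S(\theta^*)=0$. Lemma 2 with $k=0$ and $\epsilon=12\kappa K/\sqrt m+3\log(1/\delta)/m$ completes the proof. □
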